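# A coupling threshold for the queue with impatience and several servers, under regular input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pathwise equation $W\circ\theta=\varphi(W)$ for the workload vector of a queue with $S$ servers and impatient customers. For stationary ergodic input we weaken Moyal's sufficient condition for existence and uniqueness. We also show that coupling requires the smaller of the service and patience times to be, with positive probability, shorter than $S$ consecutive inter-arrival times. This condition is sufficient if the input has full conditional support, the service times are non-arithmetic, and the inter-arrival times can be arbitrarily small. When it fails, the answer depends on $S$. For $S=1$ there is still a unique solution, provided the service times are IID, have a density, and are independent of the other data. For $S\ge2$ there is no solution, provided the input is independent, service and patience times are bounded, service and inter-arrival times have regular densities, and the latter can be arbitrarily small.

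## 1 Introduction

In the stationary ergodic approach to queues, which goes back to Loynes [14], a steady state is a function of the input. It solves an equation $W\circ\theta=\varphi(W)$, where $\theta$ shifts the input by one customer and $\varphi$ updates the state. When $\varphi$ is not monotone, the usual tool is the renovation theory of Borovkov and Foss [5, 6], which produces a solution together with coupling; see also [3].

Such a solution carries more information than a stationary distribution. It allows one to compare systems fed with the same customers, and coupling is the basis of exact simulation [20].

We consider $S$ servers working in First Come, First Served (FCFS) order. A customer has service time $\sigma$ and patience $D$, and the next customer arrives $\tau$ time units later. A customer whose service has not begun within time $D$ is lost. The workload is then tight, but $\varphi$ is neither monotone nor continuous.

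Stability for independent input was studied in [2, 4]. Kang and Ramanan [10] obtained stationary distributions and ergodicity for several servers under density assumptions. These are statements about laws. The pathwise problem for one server is treated in [16, 17], by renovation and by extensions of the probability space related to [1, 13]. For several servers, the best pathwise results known to us are those of Moyal [18]. His Theorem 1 gives existence and uniqueness under a renovation condition on an upper bound, recalled in (5) below. For independent input, his Theorem 3 requires $\mathbb P[\sigma<\tau]>0$.

The present paper is organized around the condition
$$\mathbb P\big[\sigma_0\wedge D_0<\tau_0+\dots+\tau_{S-1}\big]>0. \tag{$\star$}$$
It extends [18] as follows.

- For stationary ergodic input, we strictly weaken the hypothesis of [18, Theorem 1], and obtain bounds that converge to the loss probability (Theorem 1).
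- Condition $(\star)$ is always necessary for coupling. It is sufficient for input with full conditional support, non-arithmetic service times and arbitrarily small inter-arrival times (Theorem 2).
- Suppose that $(\star)$ fails and that the service times are IID with a density, independent of the rest. Then a weak solution exists. For $S=1$ it is unique and is a function of the input, although there is no coupling (Theorem 3).
- For independent input satisfying the boundedness, density and support assumptions $(\mathbf H_4)$ below, a solution exists **if and only if** $S=1$ or $\mathbb P[\sigma\wedge D<S\tau]>0$ (Theorem 4).

Theorem 1 is the elementary part. It applies the envelope method of Bušić, Gaujal and Vincent [7]. The case of short service times, Theorem 2(ii), is close to classical regeneration arguments [5, 15]. The main work concerns the case where even the shortest services saturate the servers.

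The contrast between $S=1$ and $S\ge2$ has a precedent. Gorodetski and Kleptsyn [9] proved that random double rotations can synchronize on the circle, but not on tori of higher dimension. The mechanism here is the same: two trajectories at distance $\delta$ stay together for a time of order $1/\delta$. Their proof uses an explicit Markov chain for the difference of two trajectories, which is not available for the queue. Lemma 3 plays the role of the contracting itineraries of Volk [21], and Lemma 6 is in the spirit of Ledrappier's invariance principle [12].

## 2 Preliminary

### 2.1 Main notation

For $u\in\mathbb R^S$, let $\bar u$ be its non-decreasing rearrangement and $u^+$ its coordinate-wise positive part. We use the supremum norm and the coordinate-wise order $\prec$. The map $u\mapsto\bar u$ is monotone and 1-Lipschitz. We write $\mathbf 1=(1,\dots,1)$, $\mathbf e_1=(1,0,\dots,0)$ and
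$$E=\{u\in\mathbb R_+^S:\ u=\bar u\},\qquad E_R=\{u\in E:\ u(S)\le R\}.$$

### 2.2 Stochastic recursive sequences

Let $(\xi_n)_{n\in\mathbb Z}$ be a stationary ergodic sequence in $\mathbb R_+^3$, defined on its canonical space $(\Omega,\mathscr F,\mathbb P,\theta)$. Let $\varphi_n=\varphi\circ\theta^n$ be a map of $E$ determined by $\xi_n$, and put $\Phi_{m,n}=\varphi_{n-1}\circ\dots\circ\varphi_m$.

**Definition 1.** A *solution* is an $E$-valued random variable $W$ on $\Omega$ such that
$$W\circ\theta=\varphi(W)\quad\text{a.s.} \tag{1}$$
We then write $W_n=W\circ\theta^n$. A *weak solution* is a stationary sequence $(W_n,\xi_n)_{n\in\mathbb Z}$, on any probability space, such that $(\xi_n)$ has law $\mathbb P$ and $W_{n+1}=\varphi_n(W_n)$. The system *couples* if there is a random variable $W$ such that, almost surely, for every $R$ we have $\Phi_{-n,0}(E_R)=\{W\}$ for all large $n$.

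Solutions are allowed to depend on the future of the input. If the system couples, then $W$ is a solution, because $\Phi_{-n,1}=\varphi_0\circ\Phi_{-n,0}$. Every weak solution $X$ then coincides with $W$, because
$$\mathbb P[X_0\ne W]\le\mathbb P[X_{-n}\notin E_R]+\mathbb P[\Phi_{-n,0}(E_R)\neq\{W\}].$$

## 3 FCFS system with $S$ servers and impatient customers

### 3.1 The model

The input is $\xi_n=(\tau_n,\sigma_n,D_n)$, and the index $0$ is often omitted. As in [18], the three variables are integrable and $\tau>0$ a.s. Customer $n$ arrives at time $T_n$, where $T_0=0$ and $T_{n+1}=T_n+\tau_n$. Her *deadline* is $\Delta_n=T_n+D_n$. She is served to completion if she reaches a server by her deadline, and is lost otherwise. Since $\Delta_n/n\to\mathbb E\tau$ as $|n|\to\infty$, a bounded interval contains finitely many deadlines.

### 3.2 Workload vector

The ordered vector of workloads seen by arriving customers follows a variant of the Kiefer–Wolfowitz recursion [11], derived in [18, Section 3.2]:
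$$\varphi(u)=\overline{\big[u+\sigma 1_{\{u(1)\le D\}}\mathbf e_1-\tau\mathbf 1\big]^+}.$$

We also use absolute time. For a trajectory started at time $m$, define the ordered vector of *free times* by $F_m=W_m+T_m\mathbf 1$ and the following rule. If $F_n(1)>\Delta_n$, then $F_{n+1}=F_n$. Otherwise, $F_n(1)$ is replaced by $(F_n(1)\vee T_n)+\sigma_n$ and the vector is reordered. By induction, $W_n=[F_n-T_n\mathbf 1]^+$.

Let $Z_n=\sup_{k<n}(\Delta_k+\sigma_k-T_n)^+$, which is a.s. finite. A served customer $k$ leaves by time $\Delta_k+\sigma_k$. Hence
$$\varphi_n(E_{Z_n})\subset E_{Z_{n+1}},\qquad \Phi_{m,n}(E_R)\subset E_{Z_n\vee(R-T_n+T_m)}. \tag{2}$$
Letting $m\to-\infty$ shows that every weak solution satisfies $W_n\in E_{Z_n}$.

## 4 Stability results

### 4.1 Preliminary

Put
$$\Psi(u,x)=\overline{[(x,u(2),\dots,u(S))-\tau\mathbf 1]^+},\qquad \gamma(x)=x+\sigma1_{\{x\le D\}}.$$
Then $\Psi$ is monotone and $\varphi(u)=\Psi(u,\gamma(u(1)))$. The monotone bounds of [18] are
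$$\overline\varphi(u)=\Psi\big(u,u(1)\vee(\sigma+D)\big),\qquad \underline\varphi(u)=\Psi\big(u,u(1)\vee(\sigma\wedge D)\big). \tag{3}$$
Let $\overline Y$ and $\underline Y$ be solutions of the corresponding equations [18, Propositions 1 and 2].

We use instead a joint recursion on pairs $l\prec v$:
$$(l,v)\longmapsto\Big(\Psi\big(l,\inf_{[l(1),v(1)]}\gamma\big),\ \Psi\big(v,\sup_{[l(1),v(1)]}\gamma\big)\Big). \tag{4}$$
If $l(1)\le D<v(1)$, the infimum is $(l(1)+\sigma)\wedge D$ and the supremum is $v(1)\vee(\sigma+D)$. Otherwise they are $\gamma(l(1))$ and $\gamma(v(1))$. Let $(l_n,v_n)$ follow (4) from $(l_0,v_0)=(\mathbf 0,Z_0\mathbf 1)$.

The hypothesis of [18, Theorem 1] reads
$$\mathbb P\big[\overline Y(\ell)\le T_{\ell-1}\ \text{ for }\ell=1,\dots,S\big]>0. \tag{5}$$

We shall need the following result of Feller, Knight and Leguesdron; see [19, Lemma 4.2, Proposition 4.6 and Theorem 4.11].

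**Proposition 1.** *Let $\sigma\ge0$ be integrable and non-arithmetic. The Markov kernel $z\mapsto|z-\sigma|$ on $\mathbb R_+$ has a unique invariant probability, namely $\mathbb P[\sigma>z]\,dz/\mathbb E\sigma$.*

### 4.2 Main results

**Theorem 1.** *Every solution satisfies $\underline Y\prec W\prec\overline Y$ and $l_n\prec W_n\prec v_n$. Suppose that*
$$\mathbb P[l_n=v_n]>0\quad\text{for some } n. \tag{6}$$
*Then the system couples, so (1) has a unique solution. The loss probability $\mathbb P[W(1)>D]$ is the increasing limit of $\mathbb P[l_n(1)>D_n]$ and the decreasing limit of $\mathbb P[v_n(1)>D_n]$.*

*Condition (6) holds under (5), and also whenever $\mathbb E\sigma<\mathbb E\tau$.*

For instance, with $\tau=1$, $\sigma=1/2$ and $D=S$, condition (6) holds and (5) does not.

**The coupling threshold.** Let $K_\tau,K_\sigma,K_D$ be the supports of the three marginal laws. Put
$$K=K_\tau\times K_\sigma\times K_D,\qquad a=\min K_\sigma,\qquad d=\min K_D,\qquad b=\sup K_\tau\in(0,\infty].$$
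We consider two assumptions.

- $(\mathbf H_1)$ For every $n$ and every non-empty relatively open $O\subset K^n$, we have $\mathbb P[(\xi_0,\dots,\xi_{n-1})\in O\mid\xi_k,\,k<0]>0$ a.s.
- $(\mathbf H_2)$ We have $0\in K_\tau$, and $\sigma$ is non-arithmetic, meaning that $K_\sigma$ lies in no set $h\mathbb Z$.

Assumption $(\mathbf H_1)$ holds for three mutually independent IID sequences. It also holds for three mutually independent sequences, each modulated by a finite Markov chain with positive transition matrix. Under $(\mathbf H_1)$, condition $(\star)$ is equivalent to $a\wedge d<Sb$.

**Theorem 2.**

*(i) For any stationary ergodic input, if the system couples then $(\star)$ holds.*

*(ii) Under $(\mathbf H_1)$, if $a<Sb$ then (6) holds.*

*(iii) Under $(\mathbf H_1)$ and $(\mathbf H_2)$, the system couples if and only if $(\star)$ holds.*

Neither half of $(\mathbf H_2)$ can be dropped from (iii). The following two systems satisfy $(\mathbf H_1)$ and $(\star)$ but do not couple.

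- Take $S=1$, $\tau=1$, $D=0$ and $\sigma$ uniform on $(1,2)$. Every second customer is served, so the initial parity is never forgotten.
- Take $S=2$, $\sigma=4$, $D=3/2$ and $\tau$ uniform on $(0,1)$. From the state $(x,x+2)$ with $x\ge 2$, no server ever idles, so the free times stay in $x+2\mathbb Z$.

**Stability without coupling.** The next assumption leaves the arrival and patience times stationary and ergodic.

- $(\mathbf H_3)$ The sequence $(\sigma_n)$ is IID and independent of $(\tau_n,D_n)_{n\in\mathbb Z}$, and $\sigma$ has a density.

**Theorem 3.** *Suppose that $(\mathbf H_3)$ holds and $(\star)$ fails. Then a weak solution exists. If $S=1$, then (1) has a solution, and every weak solution coincides with it.*

The weak solutions of [18, Theorem 2] require lattice input, which $(\mathbf H_3)$ excludes.

**Independent case.**

- $(\mathbf H_4)$ The three input sequences are IID and mutually independent. The variables $\sigma$ and $D$ are bounded. The variables $\sigma$ and $\tau$ have bounded densities, that of $\tau$ is continuous almost everywhere, and $0\in K_\tau$.

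**Theorem 4.** *Under $(\mathbf H_4)$, equation (1) has a solution if and only if*
$$S=1\quad\text{or}\quad\mathbb P[\sigma\wedge D<S\tau]>0.$$
*The solution is then unique. The system couples if and only if $\mathbb P[\sigma\wedge D<S\tau]>0$.*

For example, let $\tau$ be uniform on $(0,1)$, let $\sigma$ be uniform on $(10,11)$, and let $D=2$. With one server there is a unique solution and no coupling. With two servers there is a weak solution but no solution. With three or more servers the system couples. None of the theorems of [18] applies to this input for $S\le12$.

We do not know whether the boundedness assumptions in Theorem 4 can be removed. For arbitrary stationary ergodic input, a gap remains between (6) and $(\star)$.

## 5 Proofs

We begin with two general facts.

**Lemma 1.** *If, for some $m$, the map $\Phi_{0,m}$ is constant on $E_{Z_0}$ with positive probability, then the system couples.*

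*Proof.* By (2), the sets $\Phi_{-k,0}(E_{Z_{-k}})$ decrease with $k$. By ergodicity, there is a.s. some $k\ge m$ such that $\Phi_{-k,-k+m}$ is constant on $E_{Z_{-k}}$. For this $k$ the set is a singleton $\{W\}$. By (2) again, $\Phi_{-n,-k}(E_R)\subset E_{Z_{-k}}$ for all large $n$. ∎

**Lemma 2.** *(i) Suppose that each of $S$ consecutive customers has a deadline at least $x$ and, if served, leaves no earlier than $x$. Then, after these customers, all free times are at least $x$.*

*(ii) Suppose that $(\star)$ fails. After its first $S$ steps, every trajectory satisfies $F_n=W_n+T_n\mathbf 1$ and*
$$F_{n+1}=\overline{F_n+\sigma_n1_{\{F_n(1)\le\Delta_n\}}\mathbf e_1}. \tag{7}$$
*For a weak solution, $F_n=W_n+T_n\mathbf 1$ therefore satisfies (7) for all $n\in\mathbb Z$.*

*Proof.* (i) If one of the customers is lost, all free times exceed her deadline, and free times never decrease. Otherwise the smallest free time has been replaced $S$ times by a value at least $x$.

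(ii) For $n-S\le k<n$ we have $T_k+\sigma_k\wedge D_k\ge T_{k+S}\ge T_n$. So (i) gives $F_n(1)\ge T_n$. ∎

### Proof of Theorem 1

The map $\varphi$ sends the order interval $[l,v]$ into its image under (4), and (4) preserves inclusion of intervals. Hence $\Phi_{0,n}(E_{Z_0})\subset[l_n,v_n]$, and any solution satisfies $l_n\prec W_n\prec v_n$.

We have $x\vee(\sigma\wedge D)\le\gamma(x)\le x\vee(\sigma+D)$. Therefore $l_{n+1}\succ\underline\varphi_n(l_n)$ and $v_{n+1}\prec\overline\varphi_n(v_n)$. The $n$-th iterate of $\overline\varphi$ from $u$ consists of the $S$ largest among the numbers $(u(i)-T_n)^+$ and $(\Delta_k+\sigma_k-T_n)^+$, $0\le k<n$. It does not depend on $u$ once $T_n\ge u(S)$. The same is true for $\underline\varphi$. Thus, almost surely,
$$\underline Y\circ\theta^n\prec l_n\prec v_n\prec\overline Y\circ\theta^n\quad\text{for all large }n. \tag{8}$$
By stationarity, $\underline Y\prec W\prec\overline Y$.

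Assume (6). Lemma 1 gives coupling. Since $v_1\prec Z_1\mathbf 1$, the intervals $[l_n,v_n]\circ\theta^{-n}$ decrease with $n$. By ergodicity they are eventually equal to $\{W\}$. This gives the two limits.

Next we observe that
$$v_n(\ell)\le T_{n+\ell-1}-T_n\ \text{ for all }\ell\quad\Longrightarrow\quad l_{n+S-1}=v_{n+S-1}. \tag{9}$$
Indeed, after $j<S$ steps at most $j$ coordinates have been replaced, so
$$v_{n+j}(1)\le\big(v_n(j+1)-T_{n+j}+T_n\big)^+=0.$$
Hence customers $n,\dots,n+S-2$ are served at once in both $l$ and $v$. At time $T_{n+S-1}$ the initial work has vanished, and only the residual service times of these customers remain.

Under (5), ergodicity and (8) show that the hypothesis of (9) holds a.s. for some $n$. This gives (6). Finally, $v_{n+1}(S)\le(v_n(S)+\sigma_n-\tau_n)^+$. If $\mathbb E\sigma<\mathbb E\tau$, then $v_n$ a.s. reaches $\mathbf 0$, and (6) holds again. ∎

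### Proof of Theorem 2

A *letter* is an element of $K$, and a *word* is a finite sequence of letters. Under $(\mathbf H_2)$ a word may contain simultaneous arrivals. Moreover, $K_\tau$ contains positive numbers tending to $0$, since $\tau>0$ a.s.

Suppose that $(\mathbf H_2)$ holds and $a>0$. The set $\mathcal S$ of finite sums of elements of $K_\sigma$, including $0$, is closed. Put $g(x)=\operatorname{dist}(x,\mathcal S)$. As $\sigma$ is non-arithmetic, $g(x)\to0$ as $x\to\infty$ [8, Section V.4a].

We first construct a word that brings all initial states close together.

**Lemma 3.** *Assume $(\mathbf H_2)$ and $a>0$. Let $R<\infty$, let $w\in(d,d+a/2]$, and let $O$ be a neighbourhood of $w\mathbf 1$ in $E$. There is a word, of some length $n$, such that $\Phi_{0,n}(E_R)\subset O$ for every input close enough to that word.*

*Proof.* Take $\varepsilon<(w-d)/8$ such that $O$ contains all states within $5\varepsilon$ of $w\mathbf 1$. Put $R'=R\vee(d+2a)$. Choose $L>R'+a$ such that $g<\varepsilon$ on $[L-R',\infty)$. Then choose a positive $t\in K_\tau$ with $5t(2L/a+1)<\varepsilon$. Let $x_j=d+jt$, and let $J$ be the last index with $L-x_J>a/2$.

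All customers of the word have patience $d$. They come in batches, and batch $j$ arrives at time $jt$.

- Batch $0$ consists of more than $S(2(d+t)/a+1)$ customers with service time $a$.
- For $1\le j\le J$, batch $j$ consists of $S$ customers with service time $s_j$. Here $s_j\in K_\sigma$ is one of the summands of a point of $\mathcal S$ nearest to $L-x_j$.

That nearest point is non-zero because $L-x_j>a/2$. By construction, $g(L-x_j-s_j)\le g(L-x_j)$.

Consider any initial state in $E_R$, and any input whose arrival times, deadlines and service times are within $t$ of those of the word. Each service raises a free time by at least $a/2$. So some customer of batch $0$ is lost, and after that batch all free times lie in $[x_0-t,R']$. By Lemma 2(i) and induction, all free times are at least $x_j-t$ after batch $j$.

A service in batch $j\ge1$ therefore replaces a free time $y$ with $|y-x_j|\le2t$ by a value $y'$ with $|y'-x_j-s_j|\le3t$. Since $g$ is 1-Lipschitz,
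$$g(L-y')\le g(L-y)+5t.$$
Each server performs at most $2L/a+1$ services. After batch $J$, every free time $y$ thus satisfies
$$g(L-y)<2\varepsilon,\qquad L-y\le a/2+2t<a-2\varepsilon.$$
As $\mathcal S\cap(0,a)=\emptyset$, this forces $|L-y|<2\varepsilon$. So all workloads are within $2\varepsilon+2t$ of $d+a/2$.

Finally, append $\lfloor(d+a/2-w)/t\rfloor$ letters $(t,a,d)$. These customers are lost, and the workloads end within $5\varepsilon$ of $w$. ∎

The second word turns closeness into equality, by making the servers idle one after another.

**Lemma 4.** *Assume $(\mathbf H_2)$ and $d<Sb\le a$. There are $w\in(d,d+a/2]$, a neighbourhood $O$ of $w\mathbf 1$ and a word, of some length $n$, such that $\Phi_{0,n}$ is constant on $O$ for every input close enough to that word.*

*Proof.* If $d<b$, take $w<b$ and the single letter $(b,a,d)$. This customer is lost and the system empties.

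Now let $b\le d$. Let $\Gamma$ be a countable subgroup of $\mathbb R$ containing $a$, $b$, $d$, a dense subset of $K_\sigma$, and positive elements of $K_\tau$ tending to $0$. All letters will have entries in $\Gamma$ and patience $d$. Choose $w\notin\Gamma$ and follow the trajectory from $w\mathbf 1$. Fix $\varepsilon>0$ with $3\varepsilon<b\wedge(Sb-d)$.

The word is built in rounds. At the start of each round, the next deadline is strictly below all free times. Pick a server $i$ whose free time is not in $\Gamma$. Since $g(x)\to0$, for $L$ large we can give each server a finite list of service times in $K_\sigma\cap\Gamma$ with the following property. Adding the list to the server's free time gives a point of $(L+\varepsilon,L+2\varepsilon)$ for server $i$, and a point of $(L,L+\varepsilon)$ for every other server. Let $\mathcal P$ be the finite set of all free times met along these lists.

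Send customers by the following rule.

- A served customer receives the next service time on her server's list, and the next customer arrives at the same instant.
- After a lost customer, the inter-arrival time lies in $(0,\varepsilon)$ and is chosen so that the next deadline avoids $\mathcal P$.

No server idles, because $\varepsilon<d$. Stop at the first lost customer whose deadline exceeds $L-\varepsilon$, and let $T$ be her arrival time. All deadlines so far are below $L$, so no server has needed more than its list. All lists are exhausted, because their non-final free times are below $L+2\varepsilon-a<L-\varepsilon$.

The free times now lie in $(L,L+2\varepsilon)$, and
$$L+2\varepsilon<T+d+3\varepsilon<(T+d+b)\wedge(T+Sb).$$
Send $S$ customers with service time $a$ at times $T+b,\dots,T+Sb$. They are served by distinct servers. The last one finds server $i$ idle, so the free time of that server becomes $T+Sb+a\in\Gamma$. Let the next customer also arrive at $T+Sb$. Her deadline is below $L+a$, hence below all free times, and a new round can start.

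A free time in $\Gamma$ stays in $\Gamma$. So after at most $S$ rounds all free times are in $\Gamma$. This ends the word.

Along this reference trajectory, $F_k(1)\ne\Delta_k$ for every $k$. For nearby inputs and initial states $u$, the same customers are therefore served, and the free times stay close to their reference values. Fix such an input. We claim that a coordinate of $F_k$ whose reference value is in $\Gamma$ does not depend on $u$.

This is vacuous for $k=0$. A new reference value $(F_k(1)\vee T_k)+\sigma_k$ is in $\Gamma$ only if $F_k(1)\in\Gamma$ or $F_k(1)<T_k$. In both cases its perturbation does not depend on $u$. Reference values inside and outside $\Gamma$ are distinct, so reordering does not exchange their perturbations. The claim follows by induction, and at the end of the word it covers all coordinates. ∎

We can now prove the three assertions.

*(i)* Suppose that $(\star)$ fails, and start from $x\mathbf 1$ with $x\ge T_S$. By Lemma 2, $F_n(1)\ge T_n$ for all $n\ge0$. So the coordinates of $\Phi_{0,n}(x\mathbf 1)+T_n\mathbf 1$ stay in the coset of $x$ modulo the countable group generated by the service times. On $\{T_S<R\}$, no $\Phi_{0,n}$ is therefore constant on $E_R$. Under coupling, however, the probability that $\Phi_{0,n}$ is constant on $E_R$ would tend to $1$ for every $R$.

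*(ii)* Choose $a/S<s<t<b$, then $R$ with $\mathbb P[Z_0\le R]>0$, and $n\ge R/(t-s)$. By $(\mathbf H_1)$, with positive probability $Z_0\le R$, and $\sigma_k<Ss$ and $\tau_k>t$ for $0\le k<n+S$. The supremum in (4) is at most $v(1)+\sigma$. On this event, induction gives
$$v_k(\ell)\le\big(R-k(t-s)\big)^++(\ell-1)s,\qquad k\le n.$$
So (9) applies at time $n$.

*(iii)* By (i) and (ii), only the case $d<Sb\le a$ remains. With $R$ as above, concatenate the words of Lemmas 3 and 4. By $(\mathbf H_1)$, with positive probability $Z_0\le R$ and the input is as close to this word as required. Lemma 1 gives coupling. ∎

### Proof of Theorem 3

In this part $(\mathbf H_3)$ holds and $(\star)$ fails. Let $\mathcal H_k$ be the $\sigma$-field generated by $(\tau_j,D_j)_{j\in\mathbb Z}$ and $(\sigma_j)_{j<k}$. We first show that all trajectories are approximated by a small family of non-anticipating sequences.

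**Lemma 5.** *Fix $R<\infty$ and $\alpha\in(0,1)$, and let $\varepsilon>0$ be small enough. There are a constant $C$ and, for each $n$, a family of at most $C2^{\alpha n}$ random sequences $(G_k)_{0\le k<n}$, where $G_k$ is a function of $\xi_0,\dots,\xi_{k-1}$, with the following property. On an event of probability tending to $1$, every sequence satisfying (7) with $F_0\in E_R$*

- *stays within $\varepsilon$ of one member of the family for $0\le k<n$, and*
- *has $|F_k(1)-\Delta_k|\le\varepsilon$ for fewer than $\alpha n$ of these $k$.*

*Proof.* A member is specified by a starting point in a finite $\varepsilon$-net of $E_R$ and a string of $\lceil\alpha n\rceil$ bits. It evolves by $G_{k+1}=\overline{G_k+\sigma_kc_k\mathbf e_1}$. Call step $k$ *critical* if $|G_k(1)-\Delta_k|\le2\varepsilon$. At a critical step, $c_k$ is the next unread bit, or $0$ if none is left. At other steps, $c_k=1_{\{G_k(1)\le\Delta_k\}}$.

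We claim that, with probability tending to $1$, every member has fewer than $\alpha n$ critical steps.

Call $k$ *crowded* if more than $m$ indices $j$ satisfy $|\Delta_j-\Delta_k|\le1$. Choose $m$ so that this has probability less than $\alpha/2$. By the ergodic theorem, with probability tending to $1$ fewer than $\alpha n/2$ of the steps are crowded. An interval of length $1$ contains at most $m$ uncrowded deadlines, counted with multiplicity.

Let $\varepsilon\le1/4$, and let $O$ be the set of points within $2\varepsilon$ of an uncrowded deadline. For a fixed member,
$$\mathbb P[G_j(1)+\sigma_j\in O\mid\mathcal H_j]\le q:=\inf_{L\in\mathbb N}\Big\{m(L+1)\sup_x\mathbb P[|\sigma-x|\le2\varepsilon]+\mathbb P[\sigma>L]\Big\},$$
and $q\to0$ as $\varepsilon\to0$. Let $N$ count the indices $0\le j<n$ with $G_j(1)+\sigma_j\in O$. For small $\varepsilon$,
$$\mathbb P[N\ge\alpha n/(4m)]\le2^nq^{\alpha n/(4m)}\le4^{-n}.$$
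At an uncrowded critical step, $G_k(1)$ is an initial coordinate or one of these $N$ values. Each value accounts for at most $m$ such steps, so there are at most $m(S+N)$ of them. A union bound over the family proves the claim.

Now let $F$ satisfy (7). Start $G$ at a net point within $\varepsilon$ of $F_0$, and let it serve the same customers as $F$. Since reordering is 1-Lipschitz, $G$ stays within $\varepsilon$ of $F$. So $G$ obeys the above rule at non-critical steps. Record its decisions at its first $\lceil\alpha n\rceil$ critical steps as a string. The corresponding member agrees with $G$ until the string is exhausted, which on the event of the claim does not happen before time $n$. Both assertions follow. ∎

**Lemma 6.** *(i) For any weak solution, $(\sigma_k)_{k\ge n}$ is independent of $\mathcal H_n\vee\sigma(W_k,\,k\le n)$. In particular, a solution is a.s. equal to an $\mathcal H_0$-measurable variable.*

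*(ii) If $(\xi_n)$ is IID, a solution is a.s. a function of $(\xi_k)_{k<0}$.*

*(iii) Let $W$ be a solution. Let $\omega'$ be the input with $\sigma_0$ replaced by an independent copy $\sigma'_0$, and put $W'_n=W(\theta^n\omega')$. Then $W'_0=W_0$ a.s., and $W'_n-W_n\to0$ in probability.*

*Proof.* (i) Fix $j\ge0$. Take a 1-Lipschitz function $\psi$ on $\mathbb R^S$, an $\mathcal H_0$-measurable variable $H$, and a function $\chi$ with $\mathbb E\chi(\sigma)=0$, all bounded by $1$. By stationarity,
$$e:=\mathbb E[\psi(W_{-j})H\chi(\sigma_0)]=\frac1{n-j}\,\mathbb E\sum_{k=j}^{n-1}\psi(W_{k-j})\,(H\circ\theta^k)\,\chi(\sigma_k).$$
Replace $W_{k-j}$ by $G_{k-j}-T_{k-j}\mathbf 1$, where $G$ is a fixed member of the family of Lemma 5. The sum becomes a martingale with increments bounded by $1$. By Azuma's inequality, it exceeds $2\sqrt\alpha\,n$ in absolute value with probability at most $2e^{-2\alpha n}$.

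Since $2^{\alpha n}e^{-2\alpha n}\to0$, with probability tending to $1$ this happens for no member. Lemma 5 then gives
$$|e|\le2\sqrt\alpha+\varepsilon+\mathbb P[W_0\notin E_R].$$
Hence $e=0$, and $\sigma_0$ is independent of $\mathcal H_0\vee\sigma(W_{-j})$. These $\sigma$-fields increase with $j$ and generate $\mathcal H_0\vee\sigma(W_k,\,k\le0)$. Shifting and iterating proves (i).

(ii) Repeat the argument with $\chi(\xi_0)$ in place of $\chi(\sigma_0)$, and with $H$ a function of $(\xi_k)_{k<0}$.

(iii) The equality follows from (i). For the limit, approximate $W$ in probability by a function of finitely many $\xi_k$. For large $n$, that function takes the same value at $\theta^n\omega$ and $\theta^n\omega'$, and both of these have law $\mathbb P$. ∎

*Step 1: existence of a weak solution.* We use averaging, as in [1]. Let $X_k=\Phi_{-S,k}(\mathbf 0)\in E_{Z_k}$. The averages over $0\le k<n$ of the laws of $(\theta^k\omega,X_k)$ are tight on $\Omega\times E$. Let $\bar{\mathbb P}$ be a limit point. Its first marginal is $\mathbb P$.

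By Lemmas 2 and 5, for small $\varepsilon$ the open set $\{|u(1)-D_0|<\varepsilon\}$ has $\bar{\mathbb P}$-measure at most $\alpha+\mathbb P[Z_0>R]$. Hence $\bar{\mathbb P}[u(1)=D_0]=0$. The map $(\omega,u)\mapsto(\theta\omega,\varphi_0(u))$ is thus continuous $\bar{\mathbb P}$-a.e., so it preserves $\bar{\mathbb P}$. The associated two-sided stationary sequence is a weak solution.

From now on $S=1$.

*Step 2: the intensity of service starts.* Let $X$ and $X'$ be weak solutions, realized so as to be conditionally independent given the input. They are jointly stationary. Put $\mathcal G_n=\mathcal H_n\vee\sigma(X_k,X'_k,\,k\le n)$. By Lemma 6(i), the conditional laws of $(X_k)_{k\le n}$ and $(X'_k)_{k\le n}$ given the input are $\mathcal H_n$-measurable. So is their product. Hence $\sigma_n$ is independent of $\mathcal G_n$.

Let $F,F'$ be the free times, and let $I_k=1_{\{F_k\le\Delta_k\}}$. Infinitely many customers are served. Given $\mathcal G_{-n}$, the points $F_k$ with $k\ge-n$ and $I_k=1$ therefore form a renewal process started at $F_{-n}$, with step law that of $\sigma$. Also $F_{-n}\to-\infty$, and $\Delta_0$ is $\mathcal G_{-n}$-measurable. Blackwell's renewal theorem [8, Section XI.1] and bounded convergence give
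$$\mathbb E\sum_{k\in\mathbb Z}I_k\,\psi(\Delta_0-F_k)=\frac1{\mathbb E\sigma}\int\psi(x)\,dx. \tag{10}$$
This holds first for indicators of bounded intervals, and then for all measurable $\psi\ge0$. Every $F_k$ is the start of some service, so $F_k\ne\Delta_0$ a.s. The same holds for $F'$.

*Step 3: both solutions serve the same customers.* Let $\delta_n=|X_n-X'_n|$. Let $A\in\mathcal G_0$ be the event that exactly one of the two systems serves customer $0$. We have $\delta_1=|\delta_0-\sigma_0|$ on $A$, and $\delta_1=\delta_0$ off $A$. By stationarity, the measure $\mathbb P[A,\ \delta_0\in\cdot\,]$ is invariant for the kernel of Proposition 1. Consequently
$$\lim_{\varepsilon\to0}\varepsilon^{-1}\,\mathbb P[A,\ \delta_0\le\varepsilon]=\mathbb P[A]/\mathbb E\sigma. \tag{11}$$

We show that this limit is zero. On $A\cap\{\delta_0\le\varepsilon\}$, the values $F_0$ and $F'_0$ are distinct and within $\varepsilon$ of $\Delta_0$. Let $k<0$ be the last customer served in at least one system. If both systems serve her, then $\delta_k=\delta_0$. Otherwise one free time has not moved since step $k$. In either case the event
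$$B_k^\varepsilon=\{0<\delta_k\le\varepsilon\}\cup\{|F_k-\Delta_0|\le\varepsilon\}\cup\{|F'_k-\Delta_0|\le\varepsilon\}\in\mathcal G_k$$
occurs. Moreover, in a system that serves her, she leaves within $\varepsilon$ of $\Delta_0$.

Let $f$ be the density of $\sigma$, and put $f_\varepsilon(x)=\mathbb P[|\sigma-x|\le\varepsilon]/(2\varepsilon)$. Conditioning on $\mathcal G_k$ gives $\mathbb P[A,\ \delta_0\le\varepsilon]\le2\varepsilon(J_\varepsilon+J'_\varepsilon)$, where
$$J_\varepsilon=\mathbb E\sum_{k<0}I_k1_{B_k^\varepsilon}f_\varepsilon(\Delta_0-F_k)$$
and $J'_\varepsilon$ is the same expression for $F'$. By (10),
$$J_\varepsilon\le\frac{\|f_\varepsilon-f\|_1}{\mathbb E\sigma}+\mathbb E\sum_{k<0}I_k1_{B_k^\varepsilon}f(\Delta_0-F_k).$$
The first term tends to $0$. So does the second, by (10) and dominated convergence, because each $B_k^\varepsilon$ decreases to a null event. The same applies to $J'_\varepsilon$. By (11), $\mathbb P[A]=0$.

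*Step 4: uniqueness of solutions.* Two solutions $W$ and $\hat W$ are trivially conditionally independent given the input. By Step 3, $\hat W-W$ is $\theta$-invariant, hence equal to a constant $c$. Suppose, by symmetry, that $c>0$.

Take $W'$ as in Lemma 6(iii). With positive probability, customer $0$ is served and $0<\sigma'_0-\sigma_0<c$. On this event, induction shows that $W'_n$ lies between $W_n$ and $\hat W_n$ for all $n\ge1$, and leads to the same decision. So $W'_n-W_n=\sigma'_0-\sigma_0$ for all $n\ge1$. This contradicts Lemma 6(iii), and therefore $c=0$.

*Step 5: weak solutions are solutions.* Let $\mu_\omega$ be the conditional law of a weak solution $X_0$ given the input. Step 3, applied to two copies of $X$, gives $\mu_\omega([0,D_0])\in\{0,1\}$. Hence $\mu_{\theta\omega}$ is the translate of $\mu_\omega$ by $\sigma_0\,\mu_\omega([0,D_0])-\tau_0$.

For $0<p<1$, let $Q_p=\inf\{x:\mu_\omega([0,x])\ge p\}$. We have $Q_p\le D_0$ exactly when $\mu_\omega([0,D_0])=1$. So $Q_p$ solves (1). By Step 4, all the $Q_p$ with $p$ rational coincide a.s. Thus $\mu_\omega$ is the Dirac mass at the unique solution. ∎

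### Proof of Theorem 4

Assumption $(\mathbf H_4)$ implies $(\mathbf H_1)$–$(\mathbf H_3)$, and makes $(\star)$ equivalent to $\mathbb P[\sigma\wedge D<S\tau]>0$. By Theorems 2 and 3, it remains to exclude a solution when $S\ge2$ and $a\wedge d\ge Sb$.

Suppose that $W$ is one, and take $W'$ as in Lemma 6(iii). We contradict the convergence $W'_n-W_n\to0$ by means of a Lyapunov function that is infinite on the diagonal.

Both sequences lie in $E_R$, with $R=\sup K_\sigma+\sup K_D$. Their free times $F,F'$ obey (7) with the same input for $n\ge1$. By Lemma 6(ii), $F_n$ and $F'_n$ are measurable with respect to
$$\mathcal F_n=\sigma\big(\sigma'_0,\ (\xi_k)_{k\le n-2},\ \sigma_{n-1},\ D_{n-1}\big).$$
This $\sigma$-field is independent of $\tau_{n-1}$ and $(\xi_k)_{k\ge n}$. Let $M$ bound the densities of $\sigma$ and $\tau$.

*Step 1: three distances.* A *$j$-matching* pairs $j$ coordinates of $F_n$ one-to-one with $j$ coordinates of $F'_n$. Its cost is the largest distance within a pair. Define

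- $\rho_n=\|F_n-F'_n\|$, which is the least cost of an $S$-matching;
- $\kappa_n$, the least cost of an $(S-1)$-matching;
- $\Sigma_n=\sum_i(F'_n(i)-F_n(i))$.

Then $\kappa_n\le\rho_n\le R$ and $|\Sigma_n|\le S\rho_n$. By Lemma 6(iii), $\mathbb E\rho_n\to0$.

Call $n$ a *split* if exactly one system serves customer $n$. This requires $\Delta_n=T_{n-1}+\tau_{n-1}+D_n$ to fall between $F_n(1)$ and $F'_n(1)$. Hence
$$\mathbb P[n\text{ is a split}\mid\mathcal F_n]\le M\rho_n. \tag{12}$$
Put
$$U_n=\min_i\ |F_n(1)+\sigma_n-F'_n(i)|\wedge|F'_n(1)+\sigma_n-F_n(i)|.$$
Given $\mathcal F_n$, $\tau_{n-1}$ and $D_n$, the event $\{U_n\le x\}$ has probability at most $4SMx$. We use three facts.

(a) Always $\rho_{n+1}\ge\rho_n\wedge U_n$ and $\kappa_{n+1}\ge\kappa_n\wedge U_n$. Indeed, a matching at time $n+1$ of cost less than $U_n$ can pair a new free time only with the other new free time. Undoing the services gives a matching at time $n$ of the same cost.

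(b) If $n$ is not a split, then $\Sigma_{n+1}=\Sigma_n$ and $\rho_{n+1}\le\rho_n$.

(c) If $n$ is a split, then $\Sigma_{n+1}=\Sigma_n\pm\sigma_n$ and $\rho_{n+1}\ge\kappa_n$. For the inequality, delete from an optimal matching the pair containing the new free time.

*Step 2: separation occurs at rate $\rho_n$.* We claim that there are $m\ge1$ and $c>0$ such that, for all $n\ge1$,
$$\mathbb P\big[\kappa_{n+m}\ge c,\ |\Sigma_{n+m}|\ge c\ \big|\ \mathcal F_n\big]\ge c\rho_n. \tag{13}$$

Choose $t>0$ such that the density of $\tau$ is at least some $c_0>0$ near $t$. Choose $s$ and $s+h$ in $K_\sigma$ with $0<h<t$. Since $S\ge2$, we have $s\wedge d\ge2t>2h$. Below, $\approx$ means equality up to a bounded multiple of a small fixed tolerance. Following a given word within a given tolerance has positive probability.

First follow the word of Lemma 3 with $w=d+t/2$, and then the letter $(t,a,d)$, whose customer is lost. Say that this takes $m_1$ steps and has probability $c_1>0$. All $2S$ workloads are then $\approx d-t/2$. Choose $x\in(0,R]$ with $4SMm_1x\le c_1/2$. By (a), with conditional probability at least $c_1/2$ the word is followed and
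$$r:=\rho_{n+m_1}\ge\rho_n\wedge x\ge x\rho_n/R.$$

Let $i$ be a coordinate at which the two ordered vectors differ by $r$. Next send $S$ customers almost simultaneously, with patience $\approx d$. The $i$-th has service time $\approx s$, and the others have service time $\approx s+h$. In both systems, the $j$-th customer is served by the server of rank $j$. Both workload vectors become
$$\approx(y,y+h,\dots,y+h),\qquad y=d-t/2+s>d+t,$$
and their first coordinates differ by exactly $r$. A fixed number of lost customers, with small inter-arrival times, then lowers $y$ to $\approx d+t$.

Call the next three customers $k-1$, $k$ and $k+1$, and give them patience $\approx d$. Customer $k-1$ is lost. Customer $k$ is a split if $\tau_{k-1}$ falls in a certain interval of length $r$ near $t$. This has conditional probability at least $c_0r$.

Finally take $\sigma_k\approx s$, $\tau_k\approx t$ and $\sigma_{k+1}\approx s+h$. Measured from $\Delta_k$, both free-time vectors before customer $k$ are $\approx(0,h,\dots,h)$. The next deadline is $\approx t>h$, so both systems serve customer $k+1$. Their free times become approximately
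$$(\underbrace{h,\dots,h}_{S-2},\ s,\ s+2h)\qquad\text{and}\qquad(\underbrace{h,\dots,h}_{S-1},\ s+h).$$
An $(S-1)$-matching must use one of the last two coordinates of the first vector. Each of these is at distance at least $h$ from every coordinate of the second vector. For a small tolerance, therefore, $\kappa_{k+2}\ge h/2$ and $|\Sigma_{k+2}|\ge s/2$. This proves (13).

*Step 3: the Lyapunov function.* For $0<\beta\le1/2$, put
$$V_n=|\Sigma_n|^{\beta-1}\rho_n^{-\beta}+\beta^{-2}\kappa_n^{-\beta}.$$
We work on $\{V_n<\infty\}$, and constants $C$ do not depend on $\beta$. Note that
$$\rho_nV_n\ge(\rho_n/|\Sigma_n|)^{1-\beta}\ge1/S. \tag{14}$$
Integrating over $\sigma_n$ alone, we have for $x>0$ and $y\in\mathbb R$
$$\mathbb E(x\wedge U_n)^{-\beta}-x^{-\beta}=\int_0^x\beta z^{-\beta-1}\,\mathbb P[U_n<z]\,dz\le C\beta x^{1-\beta},\qquad \mathbb E|y\pm\sigma_n|^{\beta-1}\le\frac C\beta.$$
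Combine these bounds with (12) and (a)–(c). For the first term of $V$, treat the cases of no split and of a split separately. We obtain
$$\mathbb E[(V_{n+1}-V_n)^+\mid\mathcal F_n]\le C\beta|\Sigma_n|^{\beta-1}\rho_n^{1-\beta}+\frac C\beta\rho_n\kappa_n^{-\beta}+\frac C\beta\kappa_n^{1-\beta}\le C\beta\rho_nV_n. \tag{15}$$

The same bounds give $\mathbb E[V_{n+1}1_{\{n\text{ is a split}\}}\mid\mathcal F_n]\le C\rho_nV_n$. We have $\rho_{n+1}\le R$ at a split, and $\rho_{n+1}\le\rho_n$ otherwise. Together with (15), this yields
$$\mathbb E[\rho_{n+1}V_{n+1}\mid\mathcal F_n]\le C\rho_nV_n. \tag{16}$$
By (15) and (16), there is a constant $C_m$, independent of $\beta$, such that
$$\mathbb E\Big[\sum_{k=n}^{n+m-1}(V_{k+1}-V_k)^+\ \Big|\ \mathcal F_n\Big]\le C_m\beta\rho_nV_n. \tag{17}$$

*Step 4: conclusion.* Fix $\beta$ so that $C_m\beta\le c/2$. On the event in (13) we have $V_{n+m}\le B:=c^{-1}+\beta^{-2}c^{-\beta}$. On that event, the negative parts of the $m$ increments of $V$ therefore add up to at least $(V_n-B)^+$. By (13), (14) and (17),
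$$\mathbb E[V_{n+m}\mid\mathcal F_n]-V_n\le\frac c2\rho_nV_n-c\rho_n(V_n-B)\le-\frac c{2S}+cB\rho_n.$$

Customer $0$ is served with positive probability, and in that case $\rho_1>0$ a.s. By (13), the event $H=\{V_{1+m}\le B\}$ thus has positive probability. Summing the last inequality over $N$ consecutive blocks gives
$$0\le\mathbb E[V_{1+(N+1)m}1_H]\le B-\frac{cN}{2S}\,\mathbb P[H]+cB\sum_{j=1}^N\mathbb E\rho_{1+jm}.$$
Since $\mathbb E\rho_n\to0$, the right-hand side is negative for large $N$. This contradiction shows that (1) has no solution. ∎
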